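# Sampled games with joint chance constraints: a local limit theorem and the number of Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n$-player game with smooth payoffs in which each player has a joint chance constraint with a nondegenerate normal matrix and a positive right-hand side. Each player independently replaces this constraint by its sample average approximation. We assume that the original equilibria are regular, and in particular that only the chance constraints bind there. We prove that sampled best responses converge in total variation at the cube-root scale. We deduce that, with probability tending to one, all equilibria of the sampled game are vertices of the sampled constraints. The expected number of vertex equilibria tends to the sum of $1/|\det(\mathrm{Id}-J)|$ over the original equilibria, where $J$ is the Jacobian of the best response map. For two-player zero-sum games, this is the limiting probability that a pure equilibrium exists. It can be exponentially small in the dimension.

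*Keywords:* Chance-constrained game; Sample average approximation; Nash equilibrium; Local limit theorem

## 1. Introduction

Games in which each player must satisfy a random linear system with a prescribed probability were studied by Peng, Singh and Lisser [11]. They proved that a Nash equilibrium exists for independent normal rows, under conditions that make the feasible sets convex, directly or after a logarithmic change of variables. Later work treats mixtures [12], partially known distributions [10] and dependent elliptical rows [7]. These results obtain the equilibrium from convexity.

In practice, a chance constraint is often replaced by the requirement that a given fraction of $N$ sampled scenarios be satisfied. For one decision maker, the consistency and feasibility of this approximation are well understood [3,6,9]. For games, sampling has been analyzed for expected payoffs [15] and for constraints imposed in every scenario [8]. Both operations preserve convexity. A sampled chance constraint does not, however large $N$ is. This raises a question that we have not found in the literature: does the equilibrium of [11] survive sampling?

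In this paper, we answer this question for games with smooth payoffs whose equilibria are regular in the sense of Assumption 2.1. With probability tending to one, every sampled equilibrium is *basic*, meaning that each strategy is a vertex of that player's sampled hyperplanes. The expected number of basic equilibria converges to
$$\sum_{x^*}\frac1{|\det(\mathrm{Id}-J(x^*))|},$$
where $x^*$ runs over the original equilibria and $J$ is the Jacobian of the best response map. We also find the limiting intensity of their positions. In a two-player zero-sum game, the formula is the limiting probability of existence. We give a game covered by [11, Theorem 3.4], with $m$ variables per player, for which this probability is $2^{1-m}$.

Counting exact equilibria requires the *density* of a sampled best response. Cube-root asymptotics, developed by Kim and Pollard [5], give only weak convergence. Our main tool is therefore a local limit theorem for sampled chance-constrained programs. We know of no earlier result of this kind.

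Lemmas 3.2 and 3.3 adapt the method of [5]. Passing from weak convergence to densities through a regularity estimate follows the idea of Boos [2], although our estimate is different. The weight $1/|\det(\mathrm{Id}-J)|$ is familiar from the trace formula of Atiyah and Bott [1]. Equilibria of finite games with random payoffs are counted in [4,13]. We do not treat equilibria at which a deterministic constraint binds or a chance constraint is slack. For general sum games we determine the mean number of basic equilibria, but not its distribution.

Section 2 defines the sampled game. Section 3 proves the local limit theorem and the results on equilibria. The Appendix contains the empirical process arguments.

## 2. The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ in a convex compact set $X^i\subset\mathbb R^{m_i}_{++}$, $m_i\ge2$, and maximizes $u_i(x)$. Put $M=\sum_i m_i$. The $K_i\times m_i$ matrix $A^i$ has jointly normal entries with a positive definite covariance matrix. This includes the independent rows of [11]. For $b^i>0$ and $\alpha_i\in(0,1)$, the feasible strategy set is
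$$S^i=\{y\in X^i\mid\varphi_i(y)\ge\alpha_i\},\qquad \varphi_i(y)=\mathbb P\{A^iy\le b^i\}.$$
After rescaling the rows, we may assume $b^i=\mathbf 1$. The function $\varphi_i$ is smooth for $y\neq0$. Differentiating $\varphi_i(ty)=\mathbb P\{A^iy\le\mathbf 1/t\}$ gives
$$\nabla\varphi_i(y)^\top y<0.\tag{2.1}$$

Each player draws $N$ independent copies of $A^i$, called *scenarios*. The samples of different players are independent. Let $S^i_N$ be the set of points of $X^i$ that violate at most $\beta_i=\lfloor(1-\alpha_i)N\rfloor$ scenarios. The *sampled game* has payoffs $u_i$ and strategy sets $S^i_N$. All equilibria in this paper are pure.

A *vertex* of player $i$ is a point at which $m_i$ of the $NK_i$ sampled inequalities are equalities. Almost surely, any $m_i$ sampled rows are linearly independent and no point lies on more than $m_i$ sampled hyperplanes. Hence there are at most $(NK_i)^{m_i}$ vertices. An equilibrium of the sampled game is *basic* if each of its strategies is a vertex.

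**Assumption 2.1.** Each $u_i$ is of class $C^3$ near $\prod_lX^l$, and $S^i$ is the closure of $\{y\in X^i\mid\varphi_i(y)>\alpha_i\}$. Every Nash equilibrium $x^*$ of the original game satisfies the following conditions.

1. For each $i$, the strategy $x^{i*}$ is the only best response to $x^{-i*}$, it is interior to $X^i$, and $\nabla_iu_i(x^*)\ne0$. Thus $\varphi_i(x^{i*})=\alpha_i$ and $\nabla_iu_i+\lambda_i\nabla\varphi_i=0$ at $x^*$, for some $\lambda_i>0$.
2. Let $\mathcal T_i=\nabla\varphi_i(x^{i*})^\perp$. Let $H_{il}$ be the restriction to $\mathcal T_i\times\mathcal T_l$ of $\nabla^2_{il}(u_i+\lambda_i\varphi_i)(x^*)$. Each $H_{ii}$ is negative definite, and the block matrix $H=(H_{il})$ is nonsingular.

By (2.1), the closure condition holds whenever $S^i$ is convex with nonempty interior. Concavity of the payoffs is not needed.

By the implicit function theorem, the best response map $\bar y(x)=(\bar y_i(x^{-i}))_{i\in I}$ is single-valued and $C^1$ near $x^*$. Its derivative at $x^*$ takes values in $\prod_i\mathcal T_i$. Its restriction $J$ to that space has blocks $J_{ii}=0$ and $J_{il}=-H_{ii}^{-1}H_{il}$. We put
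$$D(x^*)=|\det(\mathrm{Id}-J)|=\frac{|\det H|}{\prod_i|\det H_{ii}|}>0.$$
It follows that $\|x-\bar y(x)\|\ge c\|x-x^*\|$ near $x^*$. In particular, there are finitely many equilibria.

## 3. Existence of Nash equilibrium

We first fix an equilibrium $x^*$ and one player, whose index we drop. We write $y$ for this player's strategy and $w$ for the strategies of the others, so that $x^*=(y^*,w^*)$. Gradients are taken in $y$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

Choose a small open ball $V$ around $y^*$, with closure in the interior of $X$. Choose a small closed ball $W$ around $w^*$ such that $\bar y(W)$ is a compact subset of $V$. We take them so small that the second-order condition holds uniformly on $W$, that $\nabla u(y,w)^\top y\ge c$ on $V\times W$, and that
$$y\mapsto(\Pi(y-y^*),\ \alpha-\varphi(y))$$
is a bi-Lipschitz chart on $V$. Let $\gamma(y)$ be its absolute Jacobian determinant. Define
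$$\xi(y)=\xi(y,w)=\big(N^{1/3}\Pi(y-\bar y(w)),\ N^{1/2}(\alpha-\varphi(y))\big),\qquad d_N=N^{(m-1)/3+1/2}.$$
On $V$ we have
$$d\xi=d_N\gamma(y)\,dy,\qquad \|y-\bar y(w)\|\le CN^{-1/3}\|\xi\|,\qquad\|\xi\|\le CN^{1/2}.$$

Throughout, $N$ is large and $p$ is an arbitrary positive exponent. The constants $c,C,C_p$ are uniform in $N$, $y$, $w$ and the parameters $R,\delta,\eta$ below. We write $B(y,r)$ for a closed ball and $\omega_m$ for the volume of the unit ball. An *$\varepsilon$-maximizer* is a point of $S_N$ whose payoff $u(\cdot,w)$ is within $\varepsilon$ of the maximum on $S_N$. A scenario *crosses* a ball if one of its hyperplanes meets the ball.

In Lemmas 3.1–3.4 the sample may have any size $N'$ with $|N'-N|\le\log N$, while $\beta$ and all scalings stay unchanged. Let $\varphi_N(y)$ be the fraction of scenarios that $y$ satisfies. Then $S_N=\{y\in X\mid\varphi_N(y)\ge\alpha_N\}$, where $\alpha_N=\alpha+O(N^{-1}\log N)$.

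**Lemma 3.1.** *We have*
$$\mathbb E\big[(1+\|A\|)^p;\ A\text{ crosses }B(y,r)\big]\le C_pr.\tag{3.1}$$
*Moreover, for a suitable $C_0$, the following event $G$ has probability $1-O(N^{-p})$.*

1. *Every scenario has $\|A\|\le\log N$.*
2. $\sup_X|\varphi_N-\varphi|\le N^{-1/2}\log N$.
3. *For all $y\in X$ and $N^{-1/3}\le r\le1$, the sum of $(1+\|A\|)^4$ over the scenarios crossing $B(y,r)$ is at most $C_0Nr$.*

**Proof.** Let $f$ be the density of $A$. Write the $k$th row as $e_k/h_k$, with $\|e_k\|=1$ and $h_k>0$. In these coordinates the density is $f(A)\prod_kh_k^{-m-1}$, and
$$(1+\|A\|)^pf(A)\prod_kh_k^{-m-1}\le C_p\prod_k(1+h_k)^{-2}.\tag{3.2}$$
Crossing means $|h_k-e_k^\top y|\le r$ for some $k$. This gives (3.1).

Property 1 follows from the normal tail bound. Property 2 follows from the Vapnik–Chervonenkis (VC) inequality, since the sets $\{A\mid Ay\le\mathbf 1\}$ form a VC class. For property 3, truncate at $\|A\|\le\log N$ and apply (3.1) and Hoeffding's inequality, for dyadic $r$ and for $y$ in an $N^{-1/3}$-net. Each of these polynomially many bounds fails with probability at most $\exp(-cN^{1/3}/\log^8N)$. □

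The next two lemmas are proved in the Appendix.

**Lemma 3.2.** *There is $\varepsilon_0>0$ with the following property. For $w\in W$ and $1\le R\le N^{1/6}$, with probability at least $1-C_pR^{-p}$, the set $S_N$ is nonempty and every $\varepsilon_0R^2N^{-2/3}$-maximizer $y$ lies in $V$ and satisfies $\|\xi(y,w)\|\le R$. For $R=N^{1/10}$, this conclusion holds on $G$ for all $w\in W$.*

**Lemma 3.3.** *There is a random vector $Z=(\hat t,\hat s)$ in $\mathcal T\times\mathbb R$ with the following property. If $w_N\to w^*$ and $y_N$ is an $o(N^{-2/3})$-maximizer for $w_N$, then $\xi(y_N,w_N)$ converges in law to $Z$. The variable $\hat s$ is $\mathcal N(0,\alpha(1-\alpha))$ and is independent of $\hat t$.*

To obtain densities, we replace the payoff near $y\in V$ by a quadratic function whose level sets are permuted by a group of affine maps. Let $\nu=\nabla u(y,w)/\|\nabla u(y,w)\|$, let $\Pi_\nu$ be the projection onto $\nu^\perp$, and put
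$$Q=\Pi_\nu\Big(N^{-1/7}\mathrm{Id}-\frac{\nabla^2u(y,w)}{\|\nabla u(y,w)\|}\Big)\Pi_\nu,\qquad\psi_y(z)=\nu^\top(z-y)-\tfrac12(z-y)^\top Q(z-y).$$
With $t=\Pi_\nu(z-y)$, Taylor's formula gives
$$u(z)-u(y)=\|\nabla u(y)\|\big(\psi_y(z)+\tfrac12N^{-1/7}\|t\|^2\big)+O\big(\|t\|^3+|\psi_y(z)|\,\|z-y\|\big).$$
We use two consequences. First,
$$0<\|z-y\|\le2N^{-1/6},\quad\psi_y(z)\ge0\quad\Longrightarrow\quad u(z)>u(y).\tag{3.3}$$
Second, if $N^{-1/3}\le r\le N^{-1/6}$ and $z,z'\in B(y,r)$, then
$$\psi_y(z)\le\psi_y(z'),\quad|\psi_y(z')|\le CN^{-1/2}\quad\Longrightarrow\quad u(z)\le u(z')+N^{-1/8}r^2.\tag{3.4}$$
For (3.4), note that $\psi\mapsto\|\nabla u(y)\|\psi+Cr|\psi|$ is increasing and that the remaining terms are $O(N^{-1/7}r^2)$.

Put $r=RN^{-1/3}$. Let $\mathcal E(y,R,\eta)$ be the event that $S_N$ meets $B(y,r)$ and all maximizers of $\psi_y$ on $S_N\cap B(y,r)$ lie in $B(y,\eta)$. The following estimate is the key step.

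**Lemma 3.4.** *There is a constant $C_1$ with the following property. Let $C_1(1+\|\xi(y)\|)\le R\le N^{1/6}$, $0<\delta\le1$ and $0<\eta\le N^{-2/3}$. Let $\mathcal F$ be the event that some $N^{-1/8}r^2$-maximizer $y'\in V$ satisfies $\|\xi(y')-\xi(y)\|\le\delta+N^{-1/8}$. Then*
$$\mathbb P\big(G\cap\mathcal E(y,R,\eta)\big)\le e^{C(R\delta^2+1/N)}\,d_N\gamma(y)\Big(\frac\eta\delta\Big)^m\big(\mathbb P(\mathcal F)+C_pR^{-p}\big).\tag{3.5}$$
*If also $R\le2C_1(1+\|\xi(y)\|)$, then*
$$\mathbb P\big(G\cap\mathcal E(y,R,\eta)\big)\le C_p\,d_N\eta^m(1+\|\xi(y)\|)^{-p}.\tag{3.6}$$

**Proof.** *Step 1: affine maps.* Put $\Gamma(z)=z-y-\frac12[(z-y)^\top Q(z-y)]\nu$. Since $Q\nu=0$, the map $\Gamma$ preserves volume, and $\Phi_\tau=\Gamma^{-1}(\Gamma(\cdot)+\tau)$ is the affine map
$$\Phi_\tau(z)=z+\tau+\big[\tau^\top Q(z-y)+\tfrac12\tau^\top Q\tau\big]\nu.$$
We have $\Phi_\tau^{-1}=\Phi_{-\tau}$ and $\psi_y\circ\Phi_\tau=\psi_y+\nu^\top\tau$. We let $\tau$ range over the ellipsoid
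$$\Theta=\{\tau\mid N^{2/3}\|\Pi\tau\|^2+N(\nabla\varphi(y)^\top\tau)^2\le\delta^2\},$$
whose volume is $\omega_m\delta^m/(d_N\gamma(y))$.

For large $C_1$ we have $\|y-\bar y(w)\|\le r/4$. Hence $\nu$ is within $Cr$ of $-\nabla\varphi(y)/\|\nabla\varphi(y)\|$. Therefore $\|\tau\|\le C\delta N^{-1/3}$ and $|\nu^\top\tau|\le CN^{-1/2}$ on $\Theta$.

Identify a scenario with the polyhedron $\{z\mid Az\le\mathbf 1\}$. The event $\mathcal E=\mathcal E(y,R,\eta)$ depends only on the intersections of these polyhedra with $B(y,r)$. Let $\mathcal E_\tau$ be the event that their images under $\Phi_\tau$ satisfy $\mathcal E$. We claim that
$$\mathbb P(G\cap\mathcal E)\le e^{C(R\delta^2+1/N)}\,\tfrac12\big(\mathbb P(\mathcal E_\tau)+\mathbb P(\mathcal E_{-\tau})\big).\tag{3.7}$$

*Step 2: proof of (3.7).* Write $\Phi_\tau(z)=Uz+v$, where $\det U=1$. Except with probability $O(N^{-2})$, the image of a scenario is described by a matrix $A$ with $\|A\|\le\log N$. On this set of matrices its density is
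$$f_\tau(A)=f(\tilde A)\prod_k(1-A_kv)^{-m-1},\qquad\tilde A_k=\frac{A_kU}{1-A_kv}.$$
Since $\log f$ is quadratic, the first two derivatives of $\log f_\tau(A)$ in $\tau$ are $O((1+\|A\|)^4)$. Consequently,
$$
\begin{aligned}
|f_\tau-f|&\le C\|\tau\|(1+\|A\|)^4f,\\
|f_\tau+f_{-\tau}-2f|&\le C\|\tau\|^2(1+\|A\|)^8f,\\
f_\tau f_{-\tau}&\ge f^2\exp\big(-C\|\tau\|^2(1+\|A\|)^4\big).
\end{aligned}\tag{3.8}
$$

We keep the following record of a scenario with $\|A\|\le\log N$. If it crosses $B(y,r)$, we record $A$. Otherwise we record the label $1$ or $0$, according to whether it contains or misses the ball. All other scenarios receive a dummy label. Records without dummy labels determine whether $\mathcal E$ occurs.

Let $\pi_j(\tau)$ be the probability that an image scenario has label $j$, and put $e_j=\pi_j(\tau)+\pi_j(-\tau)-2\pi_j(0)$. Both $\pi_j(0)$ are bounded away from zero. Up to $O(N^{-2})$, the sum $\pi_0(\tau)+\pi_1(\tau)$ is one minus the integral of $f_\tau$ over the crossing matrices. To the same accuracy, $\pi_1(\tau)$ is $\varphi(\Phi_{-\tau}y)$ minus the integral of $f_\tau$ over the crossing matrices that $y$ satisfies. Thus (3.1) and (3.8) give
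$$
\begin{gathered}
|e_j|\le C\|\tau\|^2,\qquad|e_0+e_1|\le Cr\|\tau\|^2+CN^{-2},\\
|\pi_j(\pm\tau)-\pi_j(0)|\le C\big(|\nabla\varphi(y)^\top\tau|+r\|\tau\|+N^{-2}\big)\le C(\delta N^{-1/2}+N^{-2}).
\end{gathered}
$$

Let $N_j$ be the number of labels $j$. Let $\mathcal R$ be the set of records of the whole sample that have no dummy label, imply $\mathcal E$, and satisfy
$$\sum_{\text{crossing}}(1+\|A\|)^4\le C_0Nr,\qquad|N_j-N'\pi_j(0)|\le CNr.$$
On $G\cap\mathcal E$ the record lies in $\mathcal R$. The likelihood ratio of the image sample to the original sample is
$$\Lambda_\tau=\prod_{\text{crossing}}\frac{f_\tau(A)}{f(A)}\ \prod_{j=0,1}\Big(\frac{\pi_j(\tau)}{\pi_j(0)}\Big)^{N_j}.$$
Using (3.8) and $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, we obtain on $\mathcal R$
$$
\begin{aligned}
\log(\Lambda_\tau\Lambda_{-\tau})&\ge-CNr\|\tau\|^2+N'(e_0+e_1)-CNr\max_j|e_j|-CN(\delta N^{-1/2}+N^{-2})^2\\
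&\ge-C(R\delta^2+1/N).
\end{aligned}
$$
Now $\mathbb P(\mathcal E_{\pm\tau})\ge\mathbb E[\Lambda_{\pm\tau};\mathcal R]$ and $\Lambda_\tau+\Lambda_{-\tau}\ge2\sqrt{\Lambda_\tau\Lambda_{-\tau}}$. This proves (3.7).

*Step 3: averaging.* Let $y'$ be a maximizer of $\psi_y$ on $S_N\cap B(y,r/2)$, if this set is nonempty. The choice of $y'$ does not depend on $\tau$. For large $C_1$,
$$\Phi_{-\tau}B(y,\eta)\subset B(y,r/2)\subset\Phi_{-\tau}B(y,r).$$
On $\mathcal E_\tau$, all maximizers of $\psi_y$ on $S_N\cap\Phi_{-\tau}B(y,r)$ lie in the first of these sets. Hence $y'$ is one of them, and $\tau\in\Gamma(B(y,\eta))-\Gamma(y')$. For each sample, the set of such $\tau$ has volume $\omega_m\eta^m$.

If $\mathcal E_\tau$ occurs for some $\tau\in\Theta$, then $y'=y-\tau+O(N^{-2/3})$. Therefore
$$\|\xi(y')-\xi(y)\|\le\delta+CN^{-1/6},\qquad|\psi_y(y')|\le CN^{-1/2}.$$
By (3.4), $y'$ maximizes $u$ on $S_N\cap B(y,r/2)$ up to $N^{-1/8}r^2$. By Lemma 3.2, this ball contains a global maximizer except with probability $C_pR^{-p}$. Thus
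$$\int_\Theta\mathbb P(\mathcal E_\tau)\,d\tau\le\omega_m\eta^m\big(\mathbb P(\mathcal F)+C_pR^{-p}\big).$$
Averaging (3.7) over $\Theta$ gives (3.5).

For (3.6), take $\delta=R^{-1/2}$. If $\|\xi(y)\|>4$, then Lemma 3.2 with radius $\|\xi(y)\|/2$ gives $\mathbb P(\mathcal F)\le C_pR^{-p}$. Otherwise $R$ is bounded. Since $p$ is arbitrary, (3.6) follows. □

Next we show that best responses which are not vertices are rare. Put $\kappa=1/(4M)$ and $\ell=N^{-1-\kappa}$. Let $\mathcal O(y,w)$ be the event that, for some $w'\in W$ within $\ell$ of $w$, the function $u(\cdot,w')$ has a maximizer on $S_N$ within $\ell$ of $y$. Define $\mathcal O'(y,w)$ in the same way, with the further requirement that this maximizer is not a vertex.

**Lemma 3.5.** *There is an event $G'\subset G$ with $\mathbb P(G')\to1$ such that, for $y\in V$ and $w\in W$,*
$$
\begin{aligned}
\mathbb P(G'\cap\mathcal O(y,w))&\le C_pN^{\kappa-m}d_N(1+\|\xi(y,w)\|)^{-p},\\
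\mathbb P(G'\cap\mathcal O'(y,w))&\le C_p\,\ell\,N^{\kappa-m}d_N(1+\|\xi(y,w)\|)^{-p}.
\end{aligned}
$$

**Proof.** By Lemma 3.2, both events are disjoint from $G$ unless $\|\xi(y)\|\le N^{1/9}$, which we now assume. Take $R=C_1(1+\|\xi(y)\|)$.

The function $\psi_y$ depends on $(y,w)$ in a Lipschitz way. So (3.3), applied at the maximizer, shows that $\psi_y\le C_2\ell$ on $S_N\cap B(y,3r/2)$ whenever $G\cap\mathcal O$ occurs.

Let $G'$ be the part of $G$ on which no ball of radius $(C_2+3)\ell$ centered in $X$ is crossed by more than $L$ scenarios. By (3.1) and a net argument, this last condition fails with probability at most $C\ell^{-m}(CN\ell)^{L+1}$. We fix $L$ so large that this tends to zero.

On $G'\cap\mathcal O$, delete any $j$ scenarios, where $0\le j<m$. The remaining $N-j$ scenarios have the following properties, which define an event $\mathcal Q$.

1. Some point of $B(y,\ell)$ violates at most $\beta$ scenarios.
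2. Each $z\in B(y,3r/2)$ that violates at most $\beta-m$ scenarios has $\psi_y(z)\le C_2\ell$.
3. No ball of radius $(C_2+3)\ell$ centered in $X$ is crossed by more than $L$ scenarios.

We bound $\mathbb P(\mathcal Q)$ by inserting scenarios. Let $a_1^*,\dots,a_m^*$ be the vertices of a regular unit simplex in the hyperplane $\{a\mid a^\top y=1\}$, centered at $\nu/\nu^\top y$. A scenario has *type $l$* if its first row $a$ satisfies
$$\|a-a_l^*\|\le\varepsilon_1,\qquad1-2/N\le a^\top y\le1-1/N,$$
and its other rows have norm at most $\varepsilon_1$. Here $\varepsilon_1$ is a small constant, so that these other rows are satisfied on all of $X$. Each type has probability at least $c/N$. A scenario of any type is satisfied on $B(y,\ell)$ and crosses $B(y,C/N)$.

The vectors $a_1^*,\dots,a_m^*,-\nu$ positively span $\mathbb R^m$. For small $\varepsilon_1$, the first rows $a_1,\dots,a_m$ of scenarios of the $m$ types therefore satisfy
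$$\max\{a_1^\top h,\dots,a_m^\top h,-\nu^\top h\}\ge c\|h\|\quad\text{for all }h.\tag{3.9}$$

Add $L+m$ groups to a sample in $\mathcal Q$, each containing one scenario of every type. We claim that the enlarged sample satisfies $\mathcal E(y,R,C/N)$. By property 1, a maximizer $z$ of $\psi_y$ on its feasible set within $B(y,r)$ exists, and $\psi_y(z)\ge-2\ell$. If $z$ satisfies a whole group, then (3.9) gives
$$c\|z-y\|\le2/N+C\|z-y\|^2,$$
so $\|z-y\|\le C/N$. Otherwise $z$ violates at most $\beta-m-L$ old scenarios. By property 3, the point $z+(C_2+3)\ell\nu$ then violates at most $\beta-m$ of them. Its $\psi_y$-value exceeds $C_2\ell$, which contradicts property 2. This proves the claim.

Put $n_0=m(L+m)$ and draw a sample of size $N'=N-j+n_0$. Let $\Xi$ count the ordered $n_0$-tuples of distinct scenarios that have the prescribed types and whose removal leaves a sample in $\mathcal Q$. By independence, $\mathbb E\,\Xi\ge c\,\mathbb P(\mathcal Q)$. The number of scenarios crossing $B(y,C/N)$ is binomial with bounded mean, so it exceeds $\log N$ with probability $O(N^{-p})$. Also $\Xi\le(N')^{n_0}$. The claim and (3.6) now give
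$$
\begin{aligned}
\mathbb P(\mathcal Q)&\le C(\log N)^{n_0}\,\mathbb P\big(G\cap\mathcal E(y,R,C/N)\big)+O(N^{-p})\\
&\le C_pN^{\kappa-m}d_N(1+\|\xi(y)\|)^{-p}.
\end{aligned}
$$
Taking $j=0$ proves the first estimate.

Finally, suppose that $G'\cap\mathcal O'$ occurs, with maximizer $y'$. This point locally maximizes $u(\cdot,w')$ on the polyhedron defined by the scenarios it satisfies. Hence $\nabla u(y',w')$ lies in the span of the active rows, of which there are at most $m-1$. These rows belong to $j$ scenarios, where $1\le j<m$. Each of these scenarios crosses $B(y,\ell)$, and $\nu$ is within $C\ell$ of the span of at most $m-1$ of their rows.

For $j$ specified scenarios, (3.2) bounds the probability of this by $C\ell^{j+1}$. Indeed, each crossing contributes $C\ell$ through the variables $h_k$, and the span condition contributes $C\ell$ through the directions $e_k$. The other $N-j$ scenarios are independent of these and satisfy $\mathcal Q$. Since $\sum_{j}N^j\ell^{j+1}\le C\ell$, the second estimate follows. □

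We need two facts about general position. For fixed $w\in W$, the following hold almost surely.

* **(P1)** At each vertex $v\in V$, the gradient $\nabla u(v,w)$ is not in the span of $m-1$ active rows.
* **(P2)** Distinct vertices in $V$ have distinct payoffs.

To see this, note that the map from $m$ rows to their vertex is a submersion. So the vertex has a density, and given $v=y$ the rows have a density on $\{a\mid a^\top y=1\}^m$. There $\det(a_1,\dots,a_{m-1},\nabla u(y,w))$ is a nonzero polynomial, which gives (P1).

For (P2), condition on all rows except one that defines the first vertex but not the second. The first vertex then has an atomless law on a fixed line. Only countably many points of this line in $V$ have a prescribed payoff and a nonzero derivative of $u$ along the line. Together with (P1), this gives (P2).

Thus, on $G$, at most one vertex $\hat y(w)$ maximizes $u(\cdot,w)$ on $S_N$. For an $m$-set $\mathcal I$ of sampled rows, let $v_{\mathcal I}$ be its vertex and $f_{\mathcal I}$ the density of $v_{\mathcal I}$. On the event that $G$ occurs and $\hat y(w)$ exists, $\hat y(w)$ has the density
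$$g_N(y\mid w)=\sum_{\mathcal I}f_{\mathcal I}(y)\,\mathbb P\big(G,\ y\text{ maximizes }u(\cdot,w)\text{ on }S_N\ \big|\ v_{\mathcal I}=y\big).\tag{3.10}$$
This function is jointly measurable in $(y,w)$. Let $q_N(\xi\mid w)=g_N(y\mid w)/(d_N\gamma(y))$ be the corresponding density of $\xi(\hat y(w),w)$.

**Theorem 3.6 (local limit theorem).** *Under Assumption 2.1, the following hold.*

1. *For every $w\in W$, we have $q_N(\xi\mid w)\le C_p(1+\|\xi\|)^{-p}$ for almost every $\xi$.*
2. *The vector $Z$ has a density $q$, and $q_N(\cdot\mid w_N)\to q$ in $L^1$ whenever $w_N\to w^*$.*

*With probability tending to one, the sampled best response to $w_N$ is unique and is a vertex. Its rescaled error $\xi$ converges to $Z$ in total variation.*

**Proof.** Fix $w$ and $R$, and suppose that $G$ occurs and $\hat y=\hat y(w)$ exists. Near $\hat y$, the set $S_N$ is a union of closed simplicial cones cut out by the $m$ active hyperplanes. Along each edge of these cones, the derivative of $u$ is nonpositive by optimality and nonzero by (P1). Hence, for some random $c'>0$,
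$$\nabla u(\hat y)^\top(z-\hat y)\le-c'\|z-\hat y\|\quad\text{for all }z\in S_N\text{ near }\hat y.$$
It follows that $\psi_y(z)<\psi_y(\hat y)$ for all $y$ and $z\in S_N\setminus\{\hat y\}$ sufficiently close to $\hat y$. For the other points of $S_N\cap B(\hat y,2r)$, the same inequality holds at $y=\hat y$ by (3.3). It persists for nearby $y$ by compactness.

Thus, for all small $\eta$, the event $\mathcal E(y,R,\eta)$ occurs for every $y\in B(\hat y,\eta)$. Fatou's lemma gives, for every open $O\subset V$,
$$\int_Og_N(y\mid w)\,dy\le\liminf_{\eta\to0}\frac1{\omega_m\eta^m}\int_O\mathbb P\big(G\cap\mathcal E(y,R,\eta)\big)\,dy.$$
We apply (3.6) with integer values of $R$. Since $q_N$ vanishes for $\|\xi\|>N^{1/10}$, this proves assertion 1.

Now fix an integer $R$ and apply (3.5) with $\delta=1/R$ and $p=m+1$. By Lemma 3.3 and the portmanteau theorem, almost every $\xi$ with $C_1(1+\|\xi\|)<R$ satisfies
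$$\limsup_Nq_N(\xi\mid w_N)\le e^{C/R}\,\frac{\mathbb P\{\|Z-\xi\|\le1/R\}+CR^{-m-1}}{\omega_mR^{-m}}.$$
Let $q$ be the density of the absolutely continuous part of the law of $Z$. Letting $R\to\infty$ gives $\limsup_Nq_N\le q$ almost everywhere. By assertion 1 and dominated convergence, $\int(q_N-q)_+\to0$.

If some maximizer $y'$ is not a vertex, then $\mathcal O'(y,w_N)$ occurs for all $y\in B(y',\ell)$. Integrating Lemma 3.5 over $y$ shows that this happens on $G'$ with probability at most
$$C\ell^{-m}\,\ell\,N^{\kappa-m}=C\ell N^{(m+1)\kappa}\to0.$$
Therefore $\int q_N\to1$. Since $\int q\le1$, we conclude that $\int q=1$ and that $q_N\to q$ in $L^1$. The last statements follow from this and (P2). □

We now restore the players' indices. Near an equilibrium $x^*$ we use the coordinates
$$t^i=N^{1/3}\Pi_i(x^i-x^{i*}),\qquad s^i=N^{1/2}(\alpha_i-\varphi_i(x^i)).$$

**Theorem 3.7.** *Consider an $n$-player game as in Section 2 that satisfies Assumption 2.1. As $N\to\infty$, the following hold.*

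1. *With probability tending to one, every Nash equilibrium of the sampled game is basic.*
2. *The expected number of basic equilibria converges to $\sum_{x^*}1/D(x^*)$.*
3. *In a small fixed neighborhood of each $x^*$, the mean measure of the basic equilibria, in the coordinates $(t,s)$, converges in total variation to the measure with density*
$$\prod_{i\in I}q_i\big(((\mathrm{Id}-J)t)^i,\ s^i\big).\tag{3.11}$$

**Proof.** Let $G=\bigcap_iG_i$. There are polynomially many basic equilibria, so the complement of $G$ contributes $o(1)$ to their expected number.

On $G$, the functions $\varphi_{i,N}$ converge uniformly to $\varphi_i$. A limit of sampled equilibria is therefore feasible for the original game. Moreover, every $y\in X^i$ with $\varphi_i(y)>\alpha_i$ eventually belongs to $S^i_N$. By the closure condition, such a limit is an equilibrium of the original game. So, for large $N$, on $G$ all sampled equilibria lie in any prescribed neighborhood of the original ones.

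It therefore suffices to work in a small product neighborhood $\mathcal U$ of one equilibrium $x^*$. Write $\xi^i=\xi_i(x^i,x^{-i})$ and $\xi=(\xi^i)_{i\in I}$. On $\mathcal U$,
$$N^{1/3}\|x-x^*\|\le CN^{1/3}\|x-\bar y(x)\|\le C\|\xi\|,$$
and the last coordinate of $\xi^i$ is $s^i$. Hence
$$\prod_i(1+\|\xi^i\|)^{-p}\le C_p(1+\|(t,s)\|)^{-p}.\tag{3.12}$$

Choose an $m_i$-set of rows for each player and condition on the resulting vertices. Since the samples are independent, (3.10) shows that the mean measure of the basic equilibria on $G$ has density $\prod_ig_{i,N}(x^i\mid x^{-i})$ in $\mathcal U$. In the coordinates $(t,s)$, this density is
$$\prod_iq_{i,N}\Big(t^i-N^{1/3}\Pi_i\big(\bar y_i(x^{-i})-x^{i*}\big),\ s^i\ \Big|\ x^{-i}\Big).\tag{3.13}$$

Fix $(t^{-i},s^{-i})$. Then $x^{-i}\to x^{-i*}$, and the shift in the $i$th factor tends to $(Jt)^i$. By Theorem 3.6, this factor converges in $L^1(dt^i\,ds^i)$ to the $i$th factor of (3.11). The factors are uniformly bounded, so Fubini's theorem shows that (3.13) converges to (3.11) in measure on bounded sets. Theorem 3.6 and (3.12) provide an integrable majorant. This proves assertion 3. The substitution $t'=(\mathrm{Id}-J)t$ shows that (3.11) has integral $1/D(x^*)$, which proves assertion 2.

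Finally, let $x'$ be a sampled equilibrium near $x^*$ such that $x'^{\,i}$ is not a vertex. For every $x$ within $\ell$ of $x'$, the event $\mathcal O_i'(x^i,x^{-i})$ occurs, and so do the events $\mathcal O_l(x^l,x^{-l})$ for $l\ne i$. For fixed $x$, these events concern independent samples. We multiply the bounds of Lemma 3.5 and integrate over $\mathcal U$, using (3.12). The probability that such an $x'$ exists and $\bigcap_lG_l'$ occurs is at most
$$C\ell^{-M}\,\ell\,N^{n\kappa-M}=C\ell N^{(n+M)\kappa}\to0.$$
This proves assertion 1. □

In particular, the limit superior of the probability that the sampled game has an equilibrium is at most $\sum_{x^*}1/D(x^*)$. For zero-sum games this bound is exact.

**Corollary 3.8.** *Let $n=2$ and $u_2=-u_1$. Suppose that Assumption 2.1 holds and that the original game has an equilibrium $x^*$. Let $\sigma_1,\sigma_2,\dots$ be the singular values of $(-H_{11})^{-1/2}H_{12}(-H_{22})^{-1/2}$. Then*
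$$\mathbb P\{\text{the sampled game has a Nash equilibrium}\}\longrightarrow\prod_j\frac1{1+\sigma_j^2}.$$
*The limit is less than one unless $H_{12}=0$.*

**Proof.** Saddle points are interchangeable, so $x^*$ is unique by Assumption 2.1. Apply (P2) to each player, with $w$ ranging over the finitely many vertices of the opponent in $W$. These vertices are independent of the player's own sample. Interchangeability then shows that, on $G$, there is almost surely at most one basic equilibrium. By Theorem 3.7, the probability of existence tends to $1/D(x^*)$. Since $H_{21}=-H_{12}^\top$,
$$D(x^*)=\det\big(\mathrm{Id}+H_{11}^{-1}H_{12}H_{22}^{-1}H_{12}^\top\big)=\prod_j(1+\sigma_j^2).\qquad\square$$

We close with two examples. Let $F$ be the standard normal distribution function, let $e=\mathbf 1/\sqrt m$, and let $\Pi=\mathrm{Id}-ee^\top$. Both players have $X^i=B(e,1/(2\sqrt m))$ and $K$ independent $\mathcal N(0,\mathrm{Id})$ rows. We take $\alpha\in(F(\sqrt3),1)$ and $b_k=F^{-1}(\alpha^{1/K})$. Then $S^i=\{y\in X^i\mid\|y\|\le1\}$, and the existence theorem [11, Theorem 3.4] applies to both games below.

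**Example 3.9.** Let
$$u_1(x)=e^\top x^1-e^\top x^2+\sigma\,(x^1)^\top\Pi x^2=-u_2(x).$$
The unique equilibrium is $(e,e)$, with $H_{ii}=-\mathrm{Id}$ and $H_{12}=\sigma\,\mathrm{Id}$ on $e^\perp$. The sampled game has an equilibrium with limiting probability $(1+\sigma^2)^{1-m}$, whatever $K$ and $\alpha$ are. For $\sigma=1$ this is $2^{1-m}$.

**Example 3.10.** Let $0<\sigma<1$ and
$$u_1(x)=u_2(x)=e^\top x^1+e^\top x^2+\sigma\,(x^1)^\top\Pi x^2.$$
The best response to $w$ is $(e+\sigma\Pi w)/\|e+\sigma\Pi w\|$, which lies within $\sigma\|w-e\|$ of $e$. So $(e,e)$ is again the unique equilibrium. The sampled game has an equilibrium whenever its strategy sets are nonempty, because the players share a payoff. The expected number of basic equilibria tends to $(1-\sigma^2)^{1-m}$. Here sampling creates exponentially many equilibria on average.

## Appendix. Proofs of Lemmas 3.2 and 3.3

Write $\bar y=\bar y(w)$. Subtract a constant from $u(\cdot,w)$ and divide by the Lagrange multiplier, which is bounded above and away from zero on $W$. Then $u(\bar y)=0$, and $\mathcal L=u+\varphi-\alpha$ vanishes at $\bar y$ together with its gradient. The second-order condition gives, near $\bar y$ and uniformly in $w$,
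$$|\mathcal L(y)|\le C\|y-\bar y\|^2,\qquad\mathcal L(y)\le-c_0\|y-\bar y\|^2+Cu(y)^2.\tag{A.1}$$
Put $\Delta=(\varphi_N-\varphi)(\bar y)$ and $E_N(y)=(\varphi_N-\varphi)(y)-\Delta$.

**Proof of Lemma 3.2.** Let $\varepsilon=c_0/8$, $r=RN^{-1/3}$ and $\rho(y)=\max\{r,\|y-\bar y\|\}$. Consider the event that $G$ occurs and
$$|\Delta|\le RN^{-1/2},\qquad|E_N(y)|\le\varepsilon\rho(y)^2\quad\text{for all }y\in X.\tag{A.2}$$

We use the following maximal inequality [14, Theorem 2.14.1]. For a VC class of functions $g$ with envelope $\bar g$, the empirical measure $\mathbb P_N$ satisfies
$$\mathbb E\sup_g|(\mathbb P_N-\mathbb P)g|^p\le C_pN^{-p/2}\,\mathbb E(\mathbb P_N\bar g^2)^{p/2}.$$
Take $\bar g$ to be the indicator of crossing $B(\bar y,\rho)$. For $\rho\ge N^{-1/3}$, (3.1) gives
$$\mathbb E\sup_{B(\bar y,\rho)}|E_N|^p\le C_p(\rho/N)^{p/2}.$$
Apply Markov's inequality for $\rho=2^jr$, $j\ge0$, and Hoeffding's inequality for $\Delta$. This shows that the event has probability at least $1-C_pR^{-p}$. If $R\ge cN^{1/10}$, then (A.2) follows from $G$ for every $w$.

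On this event, choose $y_0$ on the normal line through $\bar y$ with $u(y_0)=\Delta-3\varepsilon r^2$. Then $\|y_0-\bar y\|=o(r)$. Hence $\varphi_N(y_0)\ge\alpha+2\varepsilon r^2-o(r^2)$, so $y_0\in S_N$.

Let $y$ be an $\varepsilon r^2$-maximizer and put $\rho=\rho(y)$. Comparison with $y_0$ and feasibility give
$$u(y)\ge\Delta-4\varepsilon r^2,\qquad\varphi(y)-\alpha\ge-\Delta-2\varepsilon\rho^2.\tag{A.3}$$
In particular $u(y)\ge-o(1)$. On $G$ we also have $\varphi(y)\ge\alpha-o(1)$. Uniqueness of the best response and compactness imply $\rho=o(1)$, uniformly in $w$.

Now (A.1) and (A.3) show that both $u(y)$ and $\alpha-\varphi(y)$ equal $\Delta+O(\rho^2)$. So $u(y)^2=o(\rho^2)$. Adding the inequalities (A.3) and using (A.1), we get
$$c_0\|y-\bar y\|^2\le(6\varepsilon+o(1))\rho^2.$$
This forces $\rho=r$. Thus
$$\|y-\bar y\|\le r,\qquad|\alpha-\varphi(y)-\Delta|\le Cr^2.\tag{A.4}$$
Since $R\le N^{1/6}$, it follows that $\|\xi(y)\|\le CR$. Replacing $R$ by $R/C$ proves the lemma. □

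**Proof of Lemma 3.3.** Take $w=w_N$ and put $Y_N(h)=N^{2/3}E_N(\bar y+N^{-1/3}h)$.

We apply the central limit theorem for classes changing with $N$ [14, Theorem 2.11.22]. It requires uniformly bounded entropy, envelopes that are bounded in $L^2$ and satisfy the Lindeberg condition, asymptotic $L^2$-equicontinuity, and convergence of covariances. For $h$ in a bounded set, our classes have a fixed VC bound, and their envelopes are $N^{1/6}$ times a crossing indicator. So (3.1) gives the envelope and equicontinuity conditions.

The variance of $Y_N(h)-Y_N(h')$ tends to $\varsigma(h-h')$, where
$$\varsigma(h)=\sum_kf_k(1)\,\mathbb E\big[\,|A_kh|\,\mathbf 1\{A_ly^*\le1,\ l\ne k\}\ \big|\ A_ky^*=1\big]$$
and $f_k$ is the density of $A_ky^*$. We have $\varsigma(h)>0$ for $h\neq0$. The covariance of $Y_N(h)$ with $N^{1/2}\Delta$ is $O(N^{-1/6})$. Therefore $(Y_N,N^{1/2}\Delta)$ converges in law, locally uniformly in $h$, to $(Y,\hat s)$. Here $Y$ is a continuous centered Gaussian process with $Y(0)=0$ and increment variance $\varsigma$, and $\hat s$ is an independent $\mathcal N(0,\alpha(1-\alpha))$ variable. This limit does not depend on the sequence $w_N$.

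Parametrize $y$ by $t=N^{1/3}\Pi(y-\bar y)$ and $\theta=N^{2/3}(\alpha-\varphi(y)-\Delta)$. Let $H_0$ be the restriction of $\nabla^2\mathcal L(y^*)$ to $\mathcal T$ at $w=w^*$. Uniformly for bounded $(t,\theta)$,
$$
\begin{aligned}
N^{2/3}(\varphi_N(y)-\alpha_N)&=Y_N(t)-\theta+o_P(1),\\
N^{2/3}(u(y)-\Delta)&=\theta+\tfrac12t^\top H_0t+o_P(1).
\end{aligned}
$$
By (A.4), the coordinates $(t_N,\theta_N)$ of $y_N$ are tight. The two expansions show that the value of $Y_N(t)+\frac12t^\top H_0t$ at $t_N$ is at least its supremum over any fixed ball, up to $o_P(1)$.

Hence, in every joint subsequential limit, the limit of $t_N$ maximizes $Y(t)+\frac12t^\top H_0t$ on $\mathcal T$. A continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer [5, Lemma 2.6]. Call this maximizer $\hat t$. Finally,
$$N^{1/2}(\alpha-\varphi(y_N))=N^{1/2}\Delta+o_P(1).$$
So $\xi(y_N,w_N)$ converges in law to $(\hat t,\hat s)$. □
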